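# Everywhere Learning with Sobolev Kernels: Bounded Multipliers Force a Universal Fraction of Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everywhere learning imposes a loss constraint at almost every data point. Its optimal value is known to be learnable when the optimal multiplier is a bounded function. We ask what such a multiplier does to feasibility. For Sobolev kernels of integer order, we show that it makes the empirical rule fail: whenever the optimal dual measure has a nonzero absolutely continuous part, the violation probability does not vanish. When the objective is known, or has many more samples than the constraint, we find the exact limit. The rule violates a fraction $\kappa$ of the constraints that have a positive multiplier. The corresponding empirical multipliers converge in law to the statistical ones times a nonconstant random factor $W$ of mean one. Both $\kappa$ and the law of $W$ depend only on the input dimension and the order of the kernel. We have $\kappa=1$ for the Laplace kernel on the line and $0<\kappa<1$ otherwise. These violations are shallow, and a shrinkage of size $1/N$ removes them.

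## I. Introduction

We study the feasibility of empirical solutions to *everywhere learning* problems. In this framework, due to Boero, Hounie, Chamon, and Ribeiro [1], a predictor minimizes an objective while keeping a constraint loss nonpositive at almost every data point. The empirical rule keeps only the constraints at $N$ samples. It is shown in [1] that, for convex problems, its value converges at the usual statistical rate if the optimal dual measure has a bounded density $\lambda^\star$ with respect to the data distribution. A bounded multiplier thus marks a problem as easy.

Probably approximately correct constrained (PACC) learning also requires the violation probability on a new sample to vanish. In [1] this follows from a separate hypothesis, uniform convergence of the constraint indicator, and the multiplier plays no part. That hypothesis fails for rich kernel classes, which leaves open how the empirical rule behaves on a given problem. We ask whether the multiplier decides this too. There is a reason to expect that it does, and in the opposite direction. A multiplier density lives on a set of positive probability where the constraint has no slack. On that set, the sign of an arbitrarily small estimation error determines feasibility.

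We answer the question for Sobolev kernels of integer order $s$ in any dimension $d<2s$. We magnify the estimation error to the scale of the spacing between samples and show that it converges to the unique solution of an obstacle problem on a Poisson process (Theorem 1). The limit problem has no parameters other than $s$ and $d$. The result needs no smoothness of the data density or of $\lambda^\star$, and the dual measure may have a singular part.

In the dual domain, it follows that the per-sample multipliers are inconsistent estimates of $\lambda^\star$, with a universal multiplicative noise (Theorem 2). In the primal domain, a universal positive fraction of the set $\{\lambda^\star>0\}$ is violated (Theorem 3). These exact limits require the objective to have many more samples than the constraint. Feasibility also fails when the two sample sizes are equal (Theorem 4). We conclude with a repair (Proposition 2), and show that the failure occurs for the cross-entropy formulation of [1] when labels are noisy (Proposition 3).

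### A. Related Work

**Constrained Learning.** PACC learning originates in [3], and kernel classes under constraints in expectation are treated in [4]. The work in [2] learns a parametric multiplier for everywhere learning, bounds the expected size of the violations, and uses per-sample multipliers as an experimental reference. These works establish learning guarantees. They do not determine the limiting violation probability or the behavior of an individual per-sample multiplier.

**Scenario Optimization and Support Vectors.** A convex program in $p$ variables has expected violation probability at most $p/(N+1)$ [5]. In general, the violation probability tracks the fraction of support constraints [6]. We use the leave-one-out argument of this literature in Theorem 4. A positive fraction of support vectors is known to arise from label noise in soft-margin machines [7] and from high dimension [8]. Interpolating noisy labels with the Laplace kernel is inconsistent in fixed dimension [9]. In our setting the dimension is fixed, all constraints can be met, and the predictor is consistent.

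**Random Quadrature.** Optimal nonnegative kernel quadrature is a special case of the empirical dual problem (Example 1). Recent work bounds the error of positive rules on random nodes [10], [11]. Theorem 2 gives the limit law of the optimal weights. The closest result of this kind that we know is the density-free limit law for the mass of a Voronoi cell [12].

**Obstacle Problems.** Random obstacle problems are homogenized in [13], where points have zero capacity and the goal is an effective equation. Here single points carry constraints, and we study the microscopic error. Our proofs borrow from energy methods for dead cores [14] and from the iteration from large to small scales in [15].

## II. Everywhere Learning with Sobolev Kernels

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mathcal Y$ be a compact metric space, and let $\mathcal D_0,\mathcal D$ be distributions of $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. Fix an integer $s>d/2$. The hypothesis class is $\mathcal H=H^s(\mathbb R^d)$, with inner product

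$$\langle f,\varphi\rangle=\sum_{j=0}^s c_j\int\nabla^jf\cdot\nabla^j\varphi ,\qquad c_0,c_s>0,\quad c_j\ge0. \tag{1}$$

This includes the Matérn kernels of smoothness $s-d/2$, with any bandwidth and regularization weight. For losses $\ell_0,\ell:\mathbb R\times\mathcal Y\to\mathbb R$, write $\ell(f,z)=\ell(f(x),y)$, and let a prime denote the derivative in the first argument. The statistical problem is

$$P^\star=\min_{f\in\mathcal H}\ J(f):=\tfrac12\|f\|^2+\mathbb E_{\mathcal D_0}[\ell_0(f,z)]\quad\text{s.t.}\quad \ell(f,z)\le0\quad\mathcal D\text{-a.e.} \tag{P}$$

Let $z_1,\dots,z_N$ be i.i.d. from $\mathcal D$. Let $\hat{\mathcal D}_0$ be the empirical measure of an independent i.i.d. sample of size $N_0=N_0(N)$ from $\mathcal D_0$. We allow $N_0=\infty$, meaning $\hat{\mathcal D}_0=\mathcal D_0$. The empirical problem is

$$\min_{f\in\mathcal H}\ \hat J(f):=\tfrac12\|f\|^2+\mathbb E_{\hat{\mathcal D}_0}[\ell_0(f,z)]\quad\text{s.t.}\quad \ell(f,z_n)\le0,\quad n\le N. \tag{$\hat{\mathrm P}$}$$

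The following assumptions are in force throughout.

**Assumption 1 (Losses).** *The losses $\ell_0\ge0$ and $\ell$ are convex and differentiable in their first argument, and $\ell_0,\ell,\ell_0',\ell'$ are jointly continuous. If $\ell(v,y)=\ell(v,\tilde y)=0$ and $\ell'(v,y)\ell'(v,\tilde y)>0$, then $y=\tilde y$.*

**Assumption 2 (Data).** *The input marginal of $\mathcal D$ has a Lebesgue density. There are $\bar f\in\mathcal H$ and $\delta>0$ with $\ell(\bar f,z)\le-\delta$ on $\operatorname{supp}\mathcal D$. The ratio $N_0/N$ is bounded away from zero.*

The last condition of Assumption 1 makes the multiplier unique. It holds for the threshold loss $y-v$, the tube loss $(v-y)^2-c$, and the cross-entropy loss $\log(1+e^{-yv})-c$ with $y=\pm1$.

By strong convexity the two problems have unique solutions $f^\star$ and $\hat f$. Comparison with $\bar f$ places both in a fixed ball of $\mathcal H$, on which $\ell_0$ and $\ell$ have the uniform convergence property. For a Borel set $E\subseteq\mathcal Z$, define

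$$V_N(E)=\mathcal D\{z\in E:\ell(\hat f,z)>0\},\qquad V_N=V_N(\mathcal Z).$$

PACC feasibility [1, Definition 3] requires $V_N\to0$ in probability.

### A. Optimal multipliers

Define the contact set $\mathcal C=\{z\in\operatorname{supp}\mathcal D:\ell(f^\star,z)=0\}$. Under strict feasibility, the Lagrange multiplier theorem [17, Sec. 8.3] provides a finite nonnegative measure $P_\lambda^\star$ on $\mathcal C$ such that, for all $\varphi\in\mathcal H$,

$$\langle\nabla J(f^\star),\varphi\rangle=\int\varphi\,d\mu^\star,\qquad \mu^\star(E):=-\int_{x\in E}\ell'(f^\star,z)\,dP^\star_\lambda(z). \tag{2}$$

It also provides empirical multipliers $\hat\lambda_n\ge0$ with $\hat\lambda_n\ell(\hat f,z_n)=0$ and

$$\langle\nabla \hat J(\hat f),\varphi\rangle=\int\varphi\,d\hat\mu,\qquad \hat\mu:=-\frac1N\sum_{n=1}^N\hat\lambda_n\ell'(\hat f,z_n)\delta_{x_n}. \tag{3}$$

**Lemma 1 (Uniqueness and consistency).** *Let $\sigma=\operatorname{sign}(\bar f-f^\star)$. On $\mathcal C$, the map $z\mapsto x$ is injective, and $-\ell'(f^\star,z)$ is nonzero with sign $\sigma(x)$. The measure $P_\lambda^\star$ is unique. Almost surely $\hat\lambda$ is unique, and $\frac1N\sum_n\hat\lambda_n$ is bounded by a constant. Finally, $\|\hat f-f^\star\|\to0$ in probability, also when $z_1$ is fixed in $\operatorname{supp}\mathcal D$.*

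*Proof.* See Appendix A. ∎

Write $P_\lambda^\star=\lambda^\star\mathcal D+P^{\rm sing}$ for the Lebesgue decomposition with respect to $\mathcal D$, and let

$$\mathcal A=\{z\in\mathcal C:\lambda^\star(z)>0\}.$$

The guarantees of [1] concern the case in which $P^{\rm sing}=0$ and $\lambda^\star$ is bounded. In that case $\mathcal D(\mathcal A)>0$ unless the unconstrained minimizer is already feasible. We say that *strict complementarity* holds if $\mathcal D(\mathcal C\setminus\mathcal A)=0$.

Let $q$ be the Lebesgue density of the input marginal of $\mathcal D|_{\mathcal C}$, and let $m$ be the Lebesgue density of the absolutely continuous part of $|\mu^\star|$. Lemma 1 gives

$$\lambda^\star(z)=\frac{m(x)}{|\ell'(f^\star,z)|\,q(x)}\qquad\text{for }\mathcal D\text{-a.e. }z\in\mathcal C. \tag{4}$$

**Example 1.** Let $K$ be the reproducing kernel, let $x$ have any density on $\mathcal X$, and put $\psi=\mathbb E[K(\cdot,x)]$. Take $y=\psi(x)$, $\ell_0=0$, and $\ell(v,y)=y-v$. Then $f^\star=\psi$ and $P_\lambda^\star=\mathcal D$ satisfy (2). Thus $\lambda^\star\equiv1$, and the dual measure matches the data exactly. The empirical dual problem minimizes $\|\psi-\frac1N\sum_n\lambda_nK(\cdot,x_n)\|$ over $\lambda\ge0$.

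## III. Dual Learning at the Scale of the Samples

### A. The limit problem

Let $B_r$ be the open ball of radius $r$ about the origin. Define the scaled energy

$$e(u;r)=r^{-2s-d}\int_{B_r}\big(|\nabla^su|^2+|u|\big).$$

The dilation $u_{[r]}(t)=r^{-2s}u(rt)$ satisfies $e(u_{[r]};1)=e(u;r)$.

**Definition 1.** Let $\Pi\subset\mathbb R^d$ be locally finite. A *$\Pi$-solution* is a function $u\in H^s_{\rm loc}(\mathbb R^d)$ such that $e(u;r)\to0$ as $r\to\infty$ and

$$(-\Delta)^su+1=\omega=\sum_{t\in\Pi}w_t\delta_t,\qquad w_t\ge0,\quad u(t)\ge0,\quad w_tu(t)=0\quad(t\in\Pi). \tag{5}$$

For $s=d=2$, this describes a plate that rests under its own weight on pins placed at $\Pi$. It sags between some pins and may lift off others.

Our main tool passes a small energy from one scale to the next. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$, and let $a(u,\varphi)=\int\nabla^su\cdot\nabla^s\varphi$. A subset of $B_1$ is *$\eta$-dense* if every point of $B_1$ is within distance $\eta$ of it.

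**Lemma 2 (Descent through scales).** *There is $\varepsilon_0\in(0,1]$ such that every $\varepsilon\in(0,\varepsilon_0]$ admits $\eta>0$ with the following property. Suppose $u\in H^s(B_1)$ satisfies $e(u;1)\le\varepsilon$, the set $\{u\ge0\}$ is $\eta$-dense, and $a(u,\chi u)+\int\chi u\le\eta$. Then $e(u;1/2)\le\varepsilon$.*

**Lemma 3 (Uniqueness).** *Every $\Pi$ has at most one $\Pi$-solution.*

*Proof.* See Appendix B for both lemmas. ∎

**Proposition 1 (Universal constants).** *Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. Almost surely, both $\Pi$ and $\Pi\cup\{0\}$ have solutions. Let $U$ be the $\Pi$-solution, let $W$ be the weight $w_0$ of the $(\Pi\cup\{0\})$-solution, and put $\kappa=\kappa_{s,d}=\mathbb P(U(0)<0)$. Then:*

1. *$\mathbb P(U(0)=0)=0$, $\ \mathbb E W=1$, and $\kappa=\mathbb P(W>0)>0$.*
2. *If $s=1$, and hence $d=1$, then $\kappa=1$ and $W$ is the average of two independent standard exponential variables.*
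3. *If $s\ge2$, then $\kappa<1$.*

*Proof.* See Appendix E. ∎

### B. Convergence to the limit problem

Fix $z_0=(x_0,y_0)\in\mathcal A$. The samples in $\mathcal C$ near $x_0$ have spacing of order $h=(Nq(x_0))^{-1/d}$. Define the magnified error, the magnified multipliers, and the magnified samples by

$$u_N(t)=\frac{\sigma(x_0)c_s}{m(x_0)h^{2s}}(\hat f-f^\star)(x_0+ht),\qquad \omega_N(\varphi)=\frac{\sigma(x_0)}{m(x_0)h^d}\int\varphi\Big(\frac{x-x_0}h\Big)d\hat\mu(x), \tag{6}$$

and $\Pi_N=\{(x_n-x_0)/h:z_n\in\mathcal C\}$. Functions carry the topology of locally uniform convergence. Measures and point sets carry the vague topology.

**Theorem 1 (Local limit).** *Suppose $N_0/N\to\infty$. For $\mathcal D$-a.e. $z_0\in\mathcal A$, $u_N\to U$ in law. At almost every pair of such points, the convergence is joint and the limits are independent. Conditionally on $z_1=z_0$, $\ \omega_N(\{0\})\to W$ in law.*

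*Proof.* The argument rests on two lemmas, proved in Appendices C and D. Each holds for $\mathcal D$-a.e. $z_0\in\mathcal A$, with or without conditioning on $z_1=z_0$.

**Lemma 4 (Energy bound).** *For each $\varepsilon\in(0,\varepsilon_0]$ there is $C_\varepsilon$ such that, for all $1\le R\le R'$,*

$$\limsup_{N\to\infty}\ \mathbb P\big(e(u_N;2^j)>\varepsilon\text{ for some integer $j$ with }R\le2^j\le R'\big)\le C_\varepsilon R^{-d}.$$

*In particular, $u_N$ is bounded in probability in every $H^s(B_R)$. This does not require $N_0/N\to\infty$.*

**Lemma 5 (Limit points).** *If $N_0/N\to\infty$, then $(\Pi_N,u_N,|\omega_N|)$ is tight. In every subsequential limit $(\Pi,u,\omega)$, the set $\Pi$ is a unit Poisson process, with the origin added in the conditional case. Almost surely, $u$ is a $\Pi$-solution with measure $\omega$.*

The pairs $(\Pi,u)$ satisfying Definition 1 form a Borel set. By Lemma 3 this set is a graph, so by the Lusin–Souslin theorem [20, Theorem 15.1] it is the graph of a Borel map on a Borel domain. Hence the limit law in Lemma 5 is unique, and the whole sequence converges.

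At two distinct inputs, the processes $\Pi_N$ converge jointly to independent Poisson processes. Each limit $u$ is a function of its own process, so the limits are independent. In the conditional case, the origin is an isolated simple point of the limit process. The atoms of $\omega_N$ in $B_1$ are positive and lie in $\Pi_N$ with probability tending to one (Appendix D). The mass at the origin therefore converges to $W$ in law. ∎

### C. The law of the empirical multipliers

**Theorem 2 (Multipliers are inconsistent).** *Suppose $N_0/N\to\infty$. For $\mathcal D$-a.e. $z\in\mathcal A$, conditionally on $z_1=z$,*

$$\hat\lambda_1\to\lambda^\star(z)\,W\qquad\text{in law}.$$

*If $P^{\rm sing}=0$, then also $\mathbb E[\hat\lambda_1\mid z_1=\cdot\,]\to\lambda^\star$ in $L^1(\mathcal D)$, and*

$$\mathbb E\Big[\frac1N\sum_{n=1}^N\big|\hat\lambda_n-\lambda^\star(z_n)\big|\Big]\to\mathbb E|W-1|\cdot\mathbb E_{\mathcal D}[\lambda^\star]. \tag{7}$$

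*Proof.* See Appendix F. ∎

By Proposition 1, $W$ is never constant. In the setting of [1], the per-sample multipliers are therefore asymptotically unbiased, but their relative error does not vanish. For the Laplace kernel on the line it tends to $\mathbb E|W-1|=4e^{-2}\approx0.54$. For $s\ge2$, a sample with $\lambda^\star>0$ receives the multiplier zero with positive limiting probability, however large $\lambda^\star$ is.

## IV. Primal Infeasibility

### A. The violation probability

**Theorem 3 (Universal fraction of violations).** *Suppose $N_0/N\to\infty$. In probability, $V_N(\mathcal Z\setminus\mathcal C)\to0$ and $V_N(E)\to\kappa\,\mathcal D(E)$ for every Borel set $E\subseteq\mathcal A$. In particular, under strict complementarity,*

$$V_N\to\kappa_{s,d}\cdot\mathcal D(\lambda^\star>0).$$

When $N_0$ and $N$ are comparable, the noise in the objective survives the magnification (6), and Theorem 1 does not apply. The energy bound still rules out feasibility.

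**Theorem 4 (Failure of PACC feasibility).** *If $\mathcal D(\mathcal A)>0$, then $\liminf_N\mathbb E V_N>0$. This includes the case $N_0=N$. Under strict complementarity, $V_N\to0$ in probability if and only if $P^\star_\lambda$ is singular with respect to $\mathcal D$.*

*Proof.* See Appendix G for both theorems. ∎

Thus the empirical rule fails on every problem in our class that has a nonzero bounded multiplier. In Example 1, where $\lambda^\star\equiv1$, the violation probability tends to $\kappa$ for every input density. This does not contradict [1, Theorem 3], whose hypothesis on the constraint indicator fails here.

### B. Discussion

**The violations are shallow.** Tightening constraints is a standard way to obtain feasibility with kernels [16]. Lemma 4 shows that very little is needed.

**Proposition 2 (Repair by shrinkage).** *Assume strict complementarity. Let $\tau_N\in(0,1)$ satisfy $\tau_N\to0$ and $\tau_NN^{2s/d}\to\infty$, for instance $\tau_N=1/N$. Put $\tilde f=(1-\tau_N)\hat f+\tau_N\bar f$. Then $J(\tilde f)\to P^\star$ and $\mathcal D\{\ell(\tilde f,z)>0\}\to0$ in probability.*

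*Proof.* By convexity, $\ell(\tilde f,z)\le(1-\tau_N)\ell(\hat f,z)-\tau_N\delta$ on $\operatorname{supp}\mathcal D$. For a.e. $z\in\mathcal A$, Lemma 4 gives $\ell(\hat f,z)=O_{\mathbb P}(N^{-2s/d})$. For a.e. $z\notin\mathcal C$, Lemma 1 gives $\ell(\hat f,z)\to\ell(f^\star,z)<0$ in probability. In both cases $\mathbb P(\ell(\tilde f,z)>0)\to0$, and we integrate over $z$. Convergence of the objective follows from Lemma 1. ∎

**Multiplier densities arise without tuning.** Example 1 was built from its multiplier. Consider instead the formulation used in the experiments of [1], with a kernel model. Let $\mathcal D_0=\mathcal D$, $y=\pm1$, $\ell_0(v,y)=\log(1+e^{-yv})$, and $\ell=\ell_0-c$ with $c>\log2$. Then $\bar f=0$ is strictly feasible. Let $p$ be the input density and $\pi(x)=\mathbb P(y=1\mid x)$.

**Proposition 3 (Cross-entropy constraints).** *Suppose that $p\ge p_0$ and $1-e^{-c}+\alpha\le\pi<1$ on some open ball, where $p_0,\alpha>0$. Multiply the inner product (1) by a regularization weight $\rho$. Then $\mathcal D(\mathcal A)>0$ for all sufficiently small $\rho>0$.*

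*Proof.* See Appendix H. ∎

The hypothesis asks only for a region where the rare label occurs and the Bayes predictor would violate its constraint.

## V. Conclusions

For Sobolev kernels, a bounded multiplier has opposite effects on the two PACC requirements. It guarantees a rate for the optimal value and, when nonzero, prevents the empirical rule from becoming feasible. When the objective is well sampled, a single Poisson obstacle problem determines both the limiting fraction of violations and the noise in the empirical multipliers.

We have no closed form for $\kappa$ when $s\ge2$, and we make no claim about contact points with $\lambda^\star=0$. The proofs use the locality of (1), so fractional orders and the Gaussian kernel remain open.

## Appendix A. Proof of Lemma 1

**Uniqueness.** If $z\in\operatorname{supp}\mathcal D$ and $\ell(f,z)=0$, convexity gives

$$-\ell'(f,z)\,(\bar f-f)(x)\ge\delta. \tag{8}$$

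With $f=f^\star$ this proves the claim on signs, and Assumption 1 then gives injectivity. Since $C_c^\infty\subset\mathcal H$, (2) determines $\mu^\star$, and hence $P_\lambda^\star$. Likewise (3) determines $\hat\mu$. The inputs $x_n$ are almost surely distinct, and $\ell'(\hat f,z_n)\ne0$ at active samples by (8), so $\hat\lambda$ is unique. Taking $\varphi=\bar f-\hat f$ in (3) yields

$$\frac\delta N\sum_n\hat\lambda_n\le\langle\nabla\hat J(\hat f),\bar f-\hat f\rangle\le\hat J(\bar f)\le\tfrac12\|\bar f\|^2+\max_z\ell_0(\bar f,z).$$

**Consistency.** Let $f_N$ minimize $J$ under the first $N$ constraints of an infinite sample. Then $J(f_N)\le J(f^\star)$, and strong convexity gives $\frac12\|f_{N'}-f_N\|^2\le J(f_{N'})-J(f_N)$ for $N'\ge N$. Hence $f_N$ converges. The samples are almost surely dense in $\operatorname{supp}\mathcal D$, so the limit is feasible and equals $f^\star$.

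The functions $\hat f$ and $f_N$ minimize $\hat J$ and $J$ over the same convex set. Their variational inequalities and the strong monotonicity of $\nabla\hat J$ give

$$\|\hat f-f_N\|\le\|\nabla\hat J(f_N)-\nabla J(f_N)\|.$$

Given $f_N$, the right side is the norm of a centered average of $N_0$ i.i.d. uniformly bounded vectors of $\mathcal H$. Its mean square is $O(1/N_0)$. Fixing $z_1$ changes none of these steps. ∎

**A consequence.** By compactness, $\ell'(f^\star,\cdot)$ is bounded away from zero on $\mathcal C$. Moreover, $\ell'$ is uniformly continuous on compact sets, and $\|\hat f-f^\star\|_\infty\to0$ in probability. So with probability tending to one,

$$-\sigma(x)\ell'(\hat f,z)>0\quad\text{and}\quad\operatorname{sign}\ell(\hat f,z)=-\operatorname{sign}\big[\sigma(x)(\hat f-f^\star)(x)\big]\qquad\text{for all }z\in\mathcal C. \tag{9}$$

## Appendix B. Proofs of Lemmas 2 and 3

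All norms here are on $B_1$. Since $s-d/2\ge1/2$, Morrey's inequality and Ehrling's lemma [18] give, for every $\tau>0$,

$$|u(t)-u(t')|\le C|t-t'|^{1/2}\|u\|_{H^s},\qquad \|u\|_{H^{s-1}}\le\tau\|\nabla^su\|_{L^2}+C_\tau\|u\|_{L^1}. \tag{10}$$

In particular, $\|u\|_{H^s}\le C(\|\nabla^su\|_{L^2}+\|u\|_{L^1})$. Expanding $\nabla^s(\chi u)$ by the Leibniz rule gives

$$\int_{B_{1/2}}|\nabla^su|^2\le a(u,\chi u)+C\|u\|_{H^s}\|u\|_{H^{s-1}}. \tag{11}$$

For each $\eta>0$, fix finitely many open balls $O_l\subset B_1$ such that any subset of $B_1$ meeting all of them is $\eta$-dense.

**Proof of Lemma 2.** If $e(u;1)\le\varepsilon\le1$, then $\|u\|_{H^s}\le C\sqrt\varepsilon$ and $\|u\|_{H^{s-1}}\le\tau\sqrt\varepsilon+C_\tau\varepsilon$. The density hypothesis and (10) bound the negative part by $u_-\le C\sqrt\eta$. Since $|u|=u+2u_-$, (11) gives

$$\int_{B_{1/2}}\big(|\nabla^su|^2+|u|\big)\le\eta+C\sqrt\eta+C(\tau+C_\tau\sqrt\varepsilon)\,\varepsilon .$$

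Choose $\tau$ and then $\varepsilon_0$ so that the last term is at most $2^{-2s-d-1}\varepsilon$ for $\varepsilon\le\varepsilon_0$. Then choose $\eta$ so that $\eta+C\sqrt\eta$ obeys the same bound. ∎

**Proof of Lemma 3.** For a $\Pi$-solution $u$, put $\omega_{[r]}=(-\Delta)^su_{[r]}+1=r^{-d}\sum_tw_t\delta_{t/r}$. The growth condition gives $u_{[r]}\to0$ in $L^1_{\rm loc}$. Thus

$$\omega_{[r]}\to\text{Lebesgue measure}\qquad(r\to\infty) \tag{12}$$

in distributions, and vaguely by positivity. For any $\eta$ and all large $r$, the atoms of $\omega_{[r]}$ therefore meet every $O_l$.

Let $u'$ be a second solution, with measure $\omega'$, and let $v=(u-u')_{[r]}$. By (5), $v\le0$ at the atoms of $\omega_{[r]}$ and $v\ge0$ at the atoms of $\omega'_{[r]}$. Hence

$$a(v,\chi v)=(\omega_{[r]}-\omega'_{[r]})(\chi v)\le0.$$

For large $r$ both sets of atoms are $\eta$-dense, so $\|v\|_\infty\le C\sqrt\eta\|v\|_{H^s}$. For small $\eta$ this implies $\|v\|_{H^s}\le C\|\nabla^sv\|_{L^2}$. Then (10) and (11) give

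$$\int_{B_{1/2}}|\nabla^sv|^2\le C(\tau+C_\tau\sqrt\eta)\int_{B_1}|\nabla^sv|^2.$$

Choose $\tau$ and $\eta$ so that the factor is at most $2^{-2s-d}$. Then $F(r)=r^{-2s-d}\int_{B_r}|\nabla^s(u-u')|^2$ satisfies $F(r/2)\le F(r)$ for all large $r$. Since $F(r)\to0$, it vanishes for all large $r$. The bound $\|v\|_{H^s}\le C\|\nabla^sv\|_{L^2}$ now gives $u=u'$. ∎

## Appendix C. Proof of Lemma 4

**Regular points.** Let $q_i$ be the density of the input marginal of $\mathcal D$ restricted to $\{-1/i\le\ell(f^\star,z)<0\}$. Then $q_i\downarrow0$ almost everywhere. Call $z_0\in\mathcal A$ *regular* if (4) holds there, $0<m(x_0),q(x_0)<\infty$, and:

- $\theta(r):=r^{-d}\,\big|\sigma(x_0)\mu^\star-m(x_0)\,dx\big|(x_0+B_r)\to0$ as $r\to0$;
- $x_0$ is a Lebesgue point of $q$ and of every $q_i$, and $q_i(x_0)\to0$;
- $\mathcal D_0(x\in x_0+B_r)=O(r^d)$.

The function $\sigma$ is constant near $x_0$, so $\sigma(x_0)\mu^\star=|\mu^\star|$ there. By the Lebesgue differentiation theorem for finite measures, $\mathcal D$-a.e. point of $\mathcal A$ is regular. Fix one. Constants may depend on it, but not on $N$ or $r$.

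**The rescaled equation.** Let $u^r$ and $\omega^r$ be given by (6) with $r\le1$ in place of $h$. For $\varphi\in H^s_0(B_1)$, put $\varphi^r(x)=\varphi((x-x_0)/r)$. Subtract (2) from (3) at $\varphi^r$ and multiply by $\sigma(x_0)/(m(x_0)r^d)$. The term $\langle\hat f-f^\star,\varphi^r\rangle$ becomes

$$a(u^r,\varphi)+\sum_{j<s}\frac{c_j}{c_s}r^{2(s-j)}\int\nabla^ju^r\cdot\nabla^j\varphi. \tag{13}$$

The term $\int\varphi^rd\mu^\star$ becomes $\int\varphi$, up to an error of at most $C\theta(r)\|\varphi\|_\infty$. To control the objective loss, define

$$\beta_N=\max_z|\ell_0'(\hat f,z)-\ell_0'(f^\star,z)|,$$

$$\xi_N(r)=r^{-d}\big|(\hat{\mathcal D}_0-\mathcal D_0)(x\in x_0+B_r)\big|+r^{-d}\sup_{\|\varphi\|_{H^s}\le1}\Big|\int\ell_0'(f^\star,z)\varphi^r(x)\,d(\hat{\mathcal D}_0-\mathcal D_0)\Big|.$$

By Lemma 1, $\beta_N$ is bounded and tends to zero in probability. The supremum is the norm of a centered average of i.i.d. elements of the Hilbert space $H^s_0(B_1)^*$. Before centering, each has norm at most $C\,\mathbb I\{x\in x_0+B_r\}$. The first term is a scalar average of the same kind. Hence $\mathbb E\,\xi_N(r)^2\le C/(N_0r^d)$. Collecting terms,

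$$\Big|a(u^r,\varphi)+\int\varphi-\omega^r(\varphi)\Big|\le C\big(r^2\|u^r\|_{H^s(B_1)}+\theta(r)+\beta_N+\xi_N(r)\big)\|\varphi\|_{H^s}. \tag{14}$$

**Signs.** If $\hat\lambda_n>0$, then $\ell(\hat f,z_n)=0$, so

$$0\ge\ell(f^\star,z_n)\ge\ell'(\hat f,z_n)(f^\star-\hat f)(x_n).$$

It follows that $\omega^r(\chi u^r)\le0$. Whenever $e(u^r;1)\le1$, (14) with $\varphi=\chi u^r$ therefore gives

$$a(u^r,\chi u^r)+\int\chi u^r\le C_1\big(r^2+\theta(r)+\beta_N+\xi_N(r)\big). \tag{15}$$

If $z_n\in\mathcal C$, then $0\ge\ell(\hat f,z_n)\ge\ell'(f^\star,z_n)(\hat f-f^\star)(x_n)$. Thus $u^r\ge0$ at the rescaled input of every contact sample close enough to $x_0$.

**Iteration.** Given $\varepsilon$, take $\eta$ from Lemma 2. Choose $r_0\le1$ so that $\sigma$ is constant on $x_0+B_{r_0}$ and, for all $r\le r_0$ and all $l$,

$$C_1(r^2+\theta(r))\le\eta/3,\qquad\int_{x_0+rO_l}q\ge\tfrac12q(x_0)r^d|O_l|.$$

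Call the scale $r=2^jh\le r_0$ *good* if $C_1\xi_N(r)\le\eta/3$ and each $x_0+rO_l$ contains the input of a contact sample. We have $Nq(x_0)r^d=2^{jd}$, and $N_0/N$ is bounded below. So a scale with $j\ge0$ is bad with probability at most $C_\varepsilon2^{-jd}+C_\varepsilon\exp(-2^{jd}/C_\varepsilon)$. After enlarging $C_\varepsilon$, all scales with $2^j\ge R$ are good with probability at least $1-C_\varepsilon R^{-d}$.

The largest scale lies in $(r_0/2,r_0]$. By Lemma 1, with probability tending to one, $e(u^r;1)\le\varepsilon$ at that scale and $C_1\beta_N\le\eta/3$. On this event, (15) and Lemma 2 pass the bound $e(u^r;1)\le\varepsilon$ from each good scale $r$ to $r/2$. Since $e(u^{2^jh};1)=e(u_N;2^j)$, the lemma follows. In the conditional case, use the remaining $N-1$ samples. ∎

## Appendix D. Proof of Lemma 5

Fix a regular point. The process $\Pi_N$ is binomial, with intensity $q(x_0+ht)/q(x_0)\to1$ in $L^1_{\rm loc}$. It therefore converges in law to a unit Poisson process. Conditioning adds the origin. By Lemma 4 and (10), $u_N$ is tight.

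Fix $R$. Since $N_0h^d\to\infty$, (14) at $r=Rh$ shows that, for every $\varphi\in C_c^\infty(B_R)$,

$$\omega_N(\varphi)-\int u_N(-\Delta)^s\varphi-\int\varphi\to0\qquad\text{in probability}. \tag{16}$$

Next we discard the samples outside $\mathcal C$. For fixed $i$, Lemma 1 shows that with probability tending to one, every sample with $\hat\lambda_n>0$ has $\ell(f^\star,z_n)\ge-1/i$. The expected number of samples with $x_n\in x_0+B_{Rh}$ and $-1/i\le\ell(f^\star,z_n)<0$ tends to $|B_R|q_i(x_0)/q(x_0)$. This vanishes as $i\to\infty$. Together with (9), we obtain that with probability tending to one, inside $B_R$,

$$\omega_N\ge0,\qquad\operatorname{supp}\omega_N\subseteq\Pi_N\cap\{u_N=0\},\qquad u_N\ge0\text{ on }\Pi_N. \tag{17}$$

By (16) and (17), $|\omega_N|$ is tight.

Let $(\Pi,u,\omega)$ be a subsequential limit. Applying (16) to a countable dense family of test functions gives $(-\Delta)^su+1=\omega$. Pass to an almost surely convergent Skorokhod representation, and to a subsequence along which (17) eventually holds for every $R$. Then $\omega$ is carried by $\Pi\cap\{u=0\}$, and $u\ge0$ on $\Pi$. This is (5).

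Finally, $e(\cdot\,;r)$ is lower semicontinuous under locally uniform convergence, if it is set to $+\infty$ outside $H^s(B_r)$. Lemma 4 and the portmanteau theorem give, after letting $R'\to\infty$,

$$\mathbb P\big(e(u;2^j)\le\varepsilon\text{ for all }2^j\ge R\big)\ge1-C_\varepsilon R^{-d}.$$

Let $R\to\infty$ and then $\varepsilon\to0$. Almost surely $u\in H^s_{\rm loc}$ and $e(u;2^j)\to0$, which implies $e(u;r)\to0$. ∎

## Appendix E. Proof of Proposition 1

**Existence.** Apply Lemma 5, whose proof does not use this proposition, to Example 1. Measurability follows from Lemma 3 as in the proof of Theorem 1. Definition 1 is covariant under translations, so uniqueness makes $U$ stationary.

**Part 1.** By elliptic regularity, $U$ is smooth off $\Pi$. All derivatives of a smooth function vanish almost everywhere on its zero set, whereas $(-\Delta)^sU=-1$ off $\Pi$. The zero set of $U$ is thus Lebesgue null. Stationarity and Fubini's theorem give $\mathbb P(U(0)=0)=0$.

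If $U(0)\ge0$, then $U$ is also the $(\Pi\cup\{0\})$-solution, so $W=0$. If $W=0$, then the $(\Pi\cup\{0\})$-solution equals $U$, so $U(0)\ge0$. Hence $\kappa=\mathbb P(W>0)$.

The ergodic theorem and the Mecke formula [19, Chs. 12–13] state that, for measurable $F\ge0$ with $\mathbb EF(\Pi\cup\{0\})<\infty$,

$$\frac1{|B_r|}\sum_{t\in\Pi\cap B_r}F(\Pi-t)\to\mathbb EF(\Pi\cup\{0\})\qquad\text{a.s.}$$

By (12), $\omega(B_r)/|B_r|\to1$. Taking $F=\min(w_0,M)$ and letting $M\to\infty$ gives $\mathbb EW\le1$. Taking $F=w_0$ then gives $\mathbb EW=1$, so $\kappa>0$.

**Part 2.** Between consecutive points $t_i<t_{i+1}$, let $u(t)=\frac12(t-t_i)(t-t_{i+1})$. Then (5) holds with $w_{t_i}=\frac12(t_{i+1}-t_{i-1})$. The law of large numbers for the cubed gaps gives $e(u;r)=O(r^{-2})$. So $u$ is the solution, and both claims follow.

**Part 3.** Suppose $s\ge2$ and $\kappa=1$. By stationarity and continuity, almost surely $U\le0$ everywhere, so $U=0$ on $\Pi$.

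Take $\eta$ from Lemma 2 with $\varepsilon=\varepsilon_0$. For a large dyadic $R\ge2$, with positive probability $\Pi\setminus B_2$ meets every ball $2^jO_l$ with $2^j\ge R$. Independently, for each $i$, with positive probability $\Pi\cap B_2$ avoids $B_1$ and comes within $1/i$ of every point of $B_2\setminus B_1$. Choose a configuration $\Pi^i$ with both properties whose solution $u_i$ vanishes on $\Pi^i$.

By (5), every dilation $v$ of $u_i$ satisfies $a(v,\chi v)+\int\chi v=0$. Start from a dyadic scale at which the energy is below $\varepsilon_0$ and apply Lemma 2 repeatedly. This gives $e(u_i;R)\le\varepsilon_0$ for all $i$. By (10), a subsequence of $u_i$ converges uniformly on $B_2$ to a function $u$ that vanishes on $B_2\setminus B_1$. Extend $u$ by zero.

On $B_2$, the distribution $(-\Delta)^su+1$ is nonnegative, hence a measure, and it vanishes on $B_1$. Therefore

$$(-\Delta)^su=\nu-\mathbb I_{B_1}\,dt$$

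for a finite measure $\nu$ on the unit sphere. Pair this compactly supported distribution with $1-|t|^2$. The left side gives zero because $s\ge2$. The right side gives $-\int_{B_1}(1-|t|^2)\,dt<0$, a contradiction. ∎

## Appendix F. Proof of Theorem 2

Let $z_1=z_0$ be regular. By (4), (6), and $Nh^dq(x_0)=1$, almost surely

$$\omega_N(\{0\})=\frac{\hat\lambda_1}{\lambda^\star(z_0)}\cdot\frac{\ell'(\hat f,z_0)}{\ell'(f^\star,z_0)}.$$

The last factor tends to one in probability, so Theorem 1 gives the first claim.

Now suppose $P^{\rm sing}=0$. Put $b_f(z)=\max\{\delta,-\ell'(f,z)(\bar f-f)(x)\}$. By (2), (3), (8), and Lemma 1,

$$\frac1N\sum_n\hat\lambda_nb_{\hat f}(z_n)=\langle\nabla\hat J(\hat f),\bar f-\hat f\rangle\to\langle\nabla J(f^\star),\bar f-f^\star\rangle=\int b_{f^\star}\lambda^\star\,d\mathcal D$$

in probability. These quantities and $\frac1N\sum_n\hat\lambda_n$ are bounded, and $b_{\hat f}\to b_{f^\star}$ uniformly in probability. With $\Lambda_N(z)=\mathbb E[\hat\lambda_1\mid z_1=z]$, exchangeability gives

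$$\int b_{f^\star}(\Lambda_N-\lambda^\star)\,d\mathcal D\to0.$$

The first claim, Fatou's lemma, and $\mathbb EW=1$ give $\liminf_N\Lambda_N\ge\lambda^\star$ almost everywhere. By dominated convergence, $\int b_{f^\star}(\lambda^\star-\Lambda_N)_+\,d\mathcal D\to0$. Since $b_{f^\star}\ge\delta$, the two limits imply $\Lambda_N\to\lambda^\star$ in $L^1(\mathcal D)$.

For (7), write

$$|\hat\lambda_1-\lambda^\star(z_1)|=\hat\lambda_1-\lambda^\star(z_1)+2(\lambda^\star(z_1)-\hat\lambda_1)_+.$$

The mean of the difference tends to zero. By dominated convergence, the mean of the last term tends to $2\,\mathbb E(1-W)_+\,\mathbb E_{\mathcal D}[\lambda^\star]$. Finally, $2\,\mathbb E(1-W)_+=\mathbb E|W-1|$. ∎

## Appendix G. Proofs of Theorems 3 and 4

For $z\in\operatorname{supp}\mathcal D\setminus\mathcal C$, Lemma 1 gives $\mathbb P(\ell(\hat f,z)>0)\to0$. Thus $\mathbb EV_N(\mathcal Z\setminus\mathcal C)\to0$, whether or not $N_0/N\to\infty$.

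**Proof of Theorem 3.** On the event (9), a regular point $z_0$ is violated exactly when $u_N(0)<0$. By Theorem 1 and $\mathbb P(U(0)=0)=0$, its violation probability tends to $\kappa$. For almost every pair of points of $\mathcal A$, the probability that both are violated tends to $\kappa^2$. Integrating gives $\mathbb EV_N(E)\to\kappa\mathcal D(E)$ and $\mathbb EV_N(E)^2\to\kappa^2\mathcal D(E)^2$. Hence $V_N(E)\to\kappa\mathcal D(E)$ in mean square. ∎

**Proof of Theorem 4.** Fix a regular point and a dyadic $R$. On the event $e(u_N;R)\le\varepsilon$, (14) with $r=Rh$ and $\varphi=\chi$ gives

$$\omega^r(\chi)\ge\int\chi-C\sqrt\varepsilon-C\big(r^2+\theta(r)+\beta_N+\xi_N(r)\big).$$

Recall that $\mathbb E\,\xi_N(r)^2\le CR^{-d}$. Choose $\varepsilon$ small and then $R$ large. By Lemma 4, $\omega^r(\chi)>0$ with probability at least $1/2$ for all large $N$. In that case $x_0+B_{Rh}$ contains an input $x_n$ with $\hat\lambda_n>0$.

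Let $E_k$ be the set of $x\in\mathcal X$ such that, for all $N\ge k$, with probability at least $1/2$ some such input lies within $kN^{-1/d}$ of $x$. The union of the $E_k$ contains the inputs of all regular points. Since $\mathcal D(\mathcal A)>0$, some $E_k$ has positive Lebesgue measure. Fubini's theorem and exchangeability give, for $N\ge k$,

$$\tfrac12|E_k|\le\frac{|B_k|}N\,\mathbb E\,\#\{n:\hat\lambda_n>0\}=|B_k|\,\mathbb P(\hat\lambda_N>0). \tag{18}$$

Now add a sample $z_{N+1}$ while keeping the same objective. If $\hat f$ satisfies the new constraint, then it remains optimal with multipliers $(\hat\lambda,0)$, and by uniqueness the new multiplier is zero. So $\mathbb EV_N$ is at least the probability that the new multiplier is positive. The enlarged problems also satisfy Assumption 2, so (18) applied to them gives $\liminf_N\mathbb EV_N>0$.

Conversely, if $P^\star_\lambda$ is singular and strict complementarity holds, then $\mathcal D(\mathcal C)=0$ and $\mathbb EV_N\to0$. ∎

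## Appendix H. Proof of Proposition 3

Let $\varsigma(v)=1/(1+e^{-v})$ and $T=\log(e^c-1)>0$, so that $\varsigma(T)=1-e^{-c}$. The constraint reads $yf(x)\ge-T$. Let $O$ be the given ball and $O'$ the concentric ball of half the radius. Since $p(1-\pi)>0$ on $O$, the function $g=T-f^\star$ is nonnegative there. Condition (2) becomes

$$\rho\langle f^\star,\varphi\rangle+\int(\varsigma(f^\star)-\pi)\,p\,\varphi=\int\varphi\,d\mu^\star, \tag{19}$$

and the negative part of $\mu^\star$ is carried by $\{g=0\}$.

Let $x_0\in O'$, let $r\le1$ be smaller than the radius of $O'$, and take $\varphi=\chi((\cdot-x_0)/r)\,g\ge0$. The right side of (19) is then nonnegative. Also $\langle f^\star,\varphi\rangle=c_0T\int\varphi-\langle g,\varphi\rangle$, with the last term given by the integrals in (1). Put $m_0=\alpha p_0/2$. If $\rho c_0T\le m_0$, then (19) implies

$$\rho\langle g,\varphi\rangle+m_0\int\varphi\le0.$$

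Define $v^r(t)=\rho c_sg(x_0+rt)/(m_0r^{2s})$, which is nonnegative on $B_1$. Rescaling as in (13) gives

$$a(v^r,\chi v^r)+\int\chi v^r\le Cr^2\qquad\text{whenever }e(v^r;1)\le\varepsilon_0,$$

with $C$ independent of $\rho$ and $x_0$. Fix an admissible $r_0$ with $Cr_0^2\le\eta$, where $\eta$ corresponds to $\varepsilon_0$ in Lemma 2.

Comparison with $f=0$ gives $\rho\|f^\star\|^2\le2\log2$, so $\rho g\to0$ in $H^s(O)$ as $\rho\to0$. For small $\rho$ we thus have $e(v^{r_0};1)\le\varepsilon_0$ for every $x_0\in O'$. Lemma 2 extends this bound to all $r=2^{-j}r_0$. The average of $g$ over $x_0+B_r$ is then $O(r^{2s})$, so $g(x_0)=0$.

Hence $f^\star\equiv T$ on $O'$. On this ball, (19) gives $m=(\pi-\varsigma(T))p-\rho c_0T\ge m_0$, and $q=p(1-\pi)>0$. By (4), $\lambda^\star>0$ almost everywhere on $O'\times\{-1\}$, which has positive probability. ∎
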